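# On the Extreme Value Theory of an Optimally Controlled Maximum Cost for Risk-Averse Safety Analysis of Convex Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-averse safe set is a sublevel set of the smallest achievable Conditional Value-at-Risk (CVaR) of the largest cost along a trajectory. We determine the long-horizon behavior of this optimal value for convex, incrementally stabilizable systems with linearly growing costs and additive i.i.d. disturbances.

For two classes of heavy-tailed disturbances, which include Pareto laws with finite mean, lognormal laws, and Weibull laws with shape below one, the optimal CVaR equals the CVaR of one scalar random variable, up to an error of lower order. That variable comes from a one-dimensional recursion. The safe sets lie between nearby viability kernels of the disturbance-free system.

For positively homogeneous systems we also obtain limit theorems. With a scalar heavy-tailed input in the Gumbel domain, and under a differentiability condition, the limit belongs to a one-parameter family of confluent hypergeometric laws. One member is the Gumbel law, and no other member is a classical extreme value law. For homogeneous systems with Gaussian or other Weibull-type disturbances, the growth constant is the value of a minimax game.

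**Index Terms.** Conditional Value-at-Risk, extreme value theory, risk-averse optimal control, safety analysis.

## I. Introduction

Minimax safety analysis guards against every disturbance in a set, and stochastic safety analysis bounds the probability of a violation. Chapman, Fauß, and Smith [1] studied a criterion that also measures how severe a violation is:

$$
\mathcal J^*_{\alpha,N}(x):=\inf_{\pi}\mathrm{CVaR}^\pi_{\alpha,x}(Y),\qquad
Y:=\max_{0\le t<N}c(X_t,U_t),\qquad
\mathcal S^r_{\alpha,N}:=\{x:\mathcal J^*_{\alpha,N}(x)\le r\}. \tag{1}
$$

They characterized the risk-averse safe sets $\mathcal S^r_{\alpha,N}$ by dynamic programs over the state and the running maximum. Their example, with two states and twenty steps, took about 13.5 hours per design on a cluster. They proposed extreme value theory (EVT) as a route to larger systems. This paper develops such a theory for a class of convex systems.

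### A. Relevance of the Long Horizon

A drainage network is actuated every few minutes and must perform for decades. Its largest cost comes from a few storms that are far apart. One would therefore like to replace (1) by a deterministic analysis of a single storm, combined with the statistics of the largest storms.

### B. Relevance of the Running Maximum

Classical EVT does not accomplish this by itself. Once a cost $z$ has been incurred, any later cost below $z$ is free. The controller can then wait at a more protective steady state, for example a lower reservoir level. Each record thus changes the distribution of the next one. We show that, for our heavy-tailed models, this is the only dynamic effect that survives in the limit, and that it changes the limit law.

### C. Related Literature

The dynamic programs of [1] were extended to an infinite horizon in [2]. The soft-maximum method of [3] avoids augmentation but gives one-sided bounds. Both still work over the whole state space. EVT is used in [4] to estimate the risk of a given policy, and in [5] for chance-constrained predictive control under polynomial tails.

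The closest probabilistic results concern uncontrolled moving averages [6]–[8]. There, extremes under heavy tails are caused by one large input, and Rootzén [6] found that the behavior changes at Weibull shape one. For small Gaussian noise, the link between escape problems and deterministic games is known [9]. Our Theorem 4 is a counterpart for (1).

We borrow four ideas: ratcheting on a running maximum [10], tracking a nominal trajectory [11], averaging a convex system to a steady state [12], and taking convex combinations of admissible responses [13].

*Contributions.* All results assume convexity, incremental stabilizability, and linear growth (Assumption 1).

1. Under heavy tails (Assumption 2), Theorem 1 reduces (1), over all history-dependent policies, to a scalar recursion. It gives an error bound and a nearly optimal policy.
2. For homogeneous systems, Theorem 2 gives the limit under multivariate regular variation. Theorem 3 gives it for a scalar heavy-tailed input in the Gumbel domain, where a differentiability condition yields the distribution function $[{}_1F_1(1;\beta;-e^{-y})]^+$.
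3. For homogeneous systems whose disturbances obey a large deviation principle, Theorem 4 gives the first-order growth. This covers Gaussian disturbances.

To our knowledge, Theorems 1–3 are the first extreme value theorems for the optimal value in (1). They do not cover the general nonconvex models of [1].

*Notation.* We write $a\vee b:=\max\{a,b\}$ and $a^+:=a\vee0$. The constant $C$ may change from line to line. Unless stated otherwise, it depends only on the system, the disturbance law, and the exponent $\theta$ of Theorem 1.

## II. Control System Model

Let $S\subseteq\mathbb R^n$ be nonempty, closed, and convex, with recession cone $S_\infty$. Let $\mathcal U$ be a nonempty closed subset of a Euclidean space. The system is

$$X_{t+1}=f(X_t,U_t)+W_t,\qquad X_0=x,$$

where the $W_t$ are independent copies of an $S_\infty$-valued random vector $W$. Policies may be randomized and may depend on the whole history.

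The maps $f:S\times\mathcal U\to S$ and $c:S\times\mathcal U\to[0,\infty)$ are continuous, and $c$ has compact sublevel sets. With $\min\emptyset=\infty$, the function

$$\ell(x,y):=\min\{c(x,u):f(x,u)=y\}$$

is lower semicontinuous and has compact sublevel sets.

**Assumption 1 (System).** There are a norm $|\cdot|$ and constants $\rho\in[0,1)$ and $\Gamma\ge1$ such that:

1. $\ell$ is convex.
2. For all $x,x'\in S$ and $u'\in\mathcal U$, some $u\in\mathcal U$ satisfies
$$|f(x,u)-f(x',u')|\le\rho|x-x'|,\qquad c(x,u)\le c(x',u')+\Gamma|x-x'|.$$
3. $|x|+|f(x,u)|\le\Gamma(1+c(x,u))$ everywhere.

The system is *homogeneous* if $S$ is a cone and $\ell$ is positively homogeneous.

Every stabilizable linear system satisfies Assumption 1 when $c$ is the distance from $(x,u)$ to a compact convex operating region. The gauge of a compact convex neighborhood of the origin also qualifies as $c$, and it gives a homogeneous system.

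A nonlinear example with compact $\mathcal U$ is a network of leaking tanks on $S=\mathbb R^n_+$, with $c(x,u)=\max_i x_i$ and valve flows $u_{ij}a_{ij}x_i$, where $u_{ij}\in[0,1]$. Here $f(x,u)=P(u)x$, where $P(u)$ is nonnegative with column sums at most $\rho$. The feasible states and flows form a convex set, and item 2 holds with $u=u'$.

**Assumption 2 (Heavy tails).** One of the following holds.

- **(F)** $P(|W|>y)$ is regularly varying with index $-\kappa$, where $\kappa>1$.
- **(G)** $W$ is not almost surely zero and has all moments. Moreover, there are $p\in(0,1)$ and $C_0\ge1$ such that, for every compact convex $B\ni0$ and every $a\in(0,1)$,
$$P(W\notin aB)\le C_0\,P(W\notin B)^{a^p}. \tag{2}$$

Condition (G) holds for nondegenerate multivariate lognormal vectors and for vectors of independent Weibull coordinates with a common shape below one. It also holds for their nonzero linear images (Appendix C).

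The scale of the problem is

$$W^*:=\max_{t<N}|W_t|,\qquad b_N:=1+\big(E(W^*)^\nu\big)^{1/\nu},$$

where $\nu:=(1+\kappa)/2$ under (F) and $\nu:=2$ under (G). Under (F), $b_N$ has the order of the $(1-1/N)$-quantile of $|W|$ [15, Prop. 2.1], so $b_N=N^{1/\kappa+o(1)}$. Under (G), finiteness of all moments gives $b_N=N^{o(1)}$.

## III. Risk-Averse Safety Analysis over a Long Horizon

For $\alpha\in(0,1]$ and integrable $Z$, we use the formula [14]

$$\mathrm{CVaR}_\alpha(Z)=\inf_{s\in\mathbb R}\Big(s+\tfrac1\alpha\big(E(s\vee Z)-s\big)\Big). \tag{3}$$

### A. The Disturbance-Free System

A *steady state* is a point $e$ with $\bar c(e):=\ell(e,e)<\infty$. Let $\mathcal E$ be the convex set of steady states. Define

$$V(x):=\inf\Big\{\sup_{t\ge0}\ell(x_t,x_{t+1}):x_0=x\Big\}.$$

The set $\{V\le r\}$ is the viability kernel of the disturbance-free system under the constraint $c\le r$. Put $\Gamma_1:=\Gamma/(1-\rho)$.

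**Lemma 1 (Deterministic properties).** Let Assumption 1 hold.

(a) Given adapted pairs $(x'_t,y'_t)$ with $\ell(x'_t,y'_t)<\infty$, some policy achieves
$$c(X_t,U_t)\le\ell(x'_t,y'_t)+\Gamma|X_0-x'_0|+\Gamma_1\max_{s<t}|x'_{s+1}-y'_s-W_s|.$$

(b) If $\ell(x,y)<\infty$, some $e\in\mathcal E$ satisfies $\Gamma|e-y|\le\Gamma_1|x-y|$ and $\bar c(e)\le\ell(x,y)+\Gamma_1|x-y|$.

(c) $V$ is finite, convex, and $\Gamma$-Lipschitz, with $V\le\bar c$ and $|x|\le\Gamma(1+V(x))$. There is a Borel map $\sigma$ with $\ell(x,\sigma(x))\vee V(\sigma(x))=V(x)$.

(d) If $\ell(x_t,y_t)\le r$ for $t<k$ and $|x_{t+1}-y_t|\le\eta$ for $t<k-1$, then
$$V(x_0)\le(1+C/k)r+C(1+\eta).$$

The proof is in Appendix A.

### B. A Scalar Dynamic Program

**Definition 1 (Ratchet recursion).** Let $v_0(z):=z$ and

$$v_{m+1}(z):=\inf_{e\in\mathcal E}E\,v_m\big(z\vee\bar c(e)\vee V(e+W)\big),\qquad z\in\mathbb R. \tag{4}$$

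In this model the controller chooses a steady state, receives one disturbance, and pays for the best deterministic recovery. Its only state is the running maximum.

By induction, $v_N$ is convex, nondecreasing, and 1-Lipschitz. For $N\ge1$ it is constant on $(-\infty,0]$. Using one fixed steady state shows that $v_N(z)-z\to0$ as $z\to\infty$. Hence the right derivative of $v_N$ is the distribution function of a random variable $\Xi_N\ge0$ with

$$v_N(z)=E(z\vee\Xi_N).$$

The variable $\Xi_N$ encodes optimal values at all risk levels. It need not be the cost of any single policy.

## IV. Characterization of Risk-Averse Safe Sets Using a Scalar Dynamic Program

Assumptions 1 and 2 are in force in this section. Lemmas 2–4 use only Assumption 1 and $E|W|<\infty$.

### A. Averaging over Blocks

Fix $L\in\mathbb N$ and $\eta\ge0$. In one *round*, the controller chooses $(x,y)$ with $\ell(x,y)<\infty$ and $|x-y|\le\eta$. It then receives $L$ fresh disturbances and incurs

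$$R:=\ell(x,y)\vee\max_{t<L}V(y+W_t).$$

Define $\psi_m=\psi_m^{L,\eta}$ by $\psi_0(z):=z$ and $\psi_{m+1}(z):=\inf_{(x,y)}E\,\psi_m(z\vee R)$. In particular, $v_m=\psi_m^{1,0}$.

Each $\psi_m$ is convex, nondecreasing, and 1-Lipschitz. By backward induction, $\psi_m(z)$ is the infimum of $E(z\vee R_1\vee\dots\vee R_m)$ over adapted strategies. Nearly optimal actions can be chosen piecewise constant in the running maximum.

**Lemma 2 (Properties of $\psi_m$).**

(a) $D_m:=\psi_{m+1}-\psi_m$ is nonnegative and nonincreasing.

(b) $(\psi_m(z)-z)/m$ is nonincreasing in $m$.

(c) $v_{mL}\le\psi_m^{L,0}\le\psi_m^{L,\eta}+\Gamma_1\eta$.

*Proof.* Part (a) follows from $D_m(z)=\inf E(\psi_m(R)-\psi_m(z))^+$.

For (b), take an $m$-round strategy with running maxima $Z_0=z,Z_1,\dots,Z_m$. Repeat round $j$ with the same action and fresh disturbances, and ignore the outcome $R'_j$ in later decisions. The expected maximum increases by at most
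$$E(R'_j-Z_{j-1})^+=E(Z_j-Z_{j-1}).$$
For some $j$ this is at most $(EZ_m-z)/m$.

For (c), holding a steady state for $L$ steps is feasible in (4). Replacing each action by the steady state from Lemma 1(b) raises each round cost by at most $\Gamma_1\eta$. ∎

The next lemma shows that adapting within a block has little value.

**Lemma 3 (Averaging).** Let $(x_t,y_t)$, $t<ML$, be adapted to a filtration $(\mathcal F_t)$. Suppose that $W_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$, and that

$$Z:=z\vee\max_{t<ML}\big(\ell(x_t,y_t)\vee V(y_t+W_t)\big)$$

is integrable. Let $(\bar x_j,\bar y_j)$ be the average over the block $jL\le t<(j+1)L$. If $P(|\bar x_j-\bar y_j|>\eta)\le\varepsilon\le1$ for every $j$, then

$$EZ-z\ge\big(1-\varepsilon-2/\sqrt M\big)\big(\psi^{L,\eta}_M(z)-z\big).$$

*Proof.* Let $Z_j$ be the running maximum after $j$ blocks, with $Z_0=z$. Let $z_t$ be the running maximum just before $V(y_t+W_t)$ is included. Fix $m$ and put
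$$h(a,y):=E\big(\psi_m(V(y+W))-\psi_m(a)\big)^+.$$
This function is nonincreasing in $a$ and convex in $y$. Summing over the times in block $j$, and using $z_t\le Z_{j+1}$, gives

$$E[\psi_m(Z_{j+1})-\psi_m(Z_j)]\ge E\sum_t h(z_t,y_t)\ge L\,E\,h(Z_{j+1},\bar y_j).$$

Convexity gives $\ell(\bar x_j,\bar y_j)\le Z_{j+1}$. If $|\bar x_j-\bar y_j|\le\eta$, the averaged pair is an admissible action, so $Lh(Z_{j+1},\bar y_j)\ge D_m(Z_{j+1})$. Since $D_m(Z_{j+1})\le D_m(z)$, we obtain

$$E[\psi_m(Z_{j+1})-\psi_{m+1}(Z_j)]\ge-E[D_m(Z_j)-D_m(Z_{j+1})]-\varepsilon D_m(z).$$

For $i\le M$, set $m=i-j-1$ and sum over $j<i$:

$$EZ-z+\sum_{j<i}E[D_{i-j-1}(Z_j)-D_{i-j-1}(Z_{j+1})]\ge(1-\varepsilon)(\psi_i(z)-z). \tag{5}$$

For $a\le a'$, the terms $D_m(a)-D_m(a')$ are nonnegative. Their partial sums in $m$ equal $\psi_m(a)-\psi_m(a')+a'-a$, which is at most $a'-a$.

Average (5) over the $K:=\lceil\sqrt M\rceil$ largest values of $i$. For each $j$, the indices $i-j-1$ are distinct. The averaged sum is therefore at most $(EZ-z)/K$. By Lemma 2(b), $\psi_i(z)-z\ge(1-1/\sqrt M)(\psi_M(z)-z)$ for these $i$. Dividing by $1+1/K$ finishes the proof. ∎

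Apply Lemma 3 to strategies for (4), with $\eta=\varepsilon=0$. Together with Lemma 2, this gives, for $N\ge ML$,

$$\Big(1-\frac2{\sqrt M}\Big)\big(\psi_M^{L,0}(z)-z\big)\le v_N(z)-z\le\frac N{ML}\big(\psi_M^{L,0}(z)-z\big). \tag{6}$$

### B. Construction of a Policy

The real system cannot jump to a steady state. We therefore simulate $k$ copies, restart one at each step, and track their average.

**Lemma 4 (Staggered copies).** Suppose that, for each integer $i>-k$, copy $i$ supplies adapted pairs $(x^i_t,y^i_t)$ at the times $t\in[i,i+k)\cap[0,N)$. Suppose that random variables $Z,\Delta\ge0$ satisfy
$$\ell(x^i_t,y^i_t)\le Z,\qquad|x^i_{t+1}-y^i_t-W_t|\le\Delta$$
whenever these terms are defined. Let $(x'_t,y'_t)$ be the average over the $k$ copies alive at time $t$. Then some policy achieves

$$Y\le Z+\Gamma|x-x'_0|+\Gamma_1\Delta+C(1+Z+W^*)/k.$$

*Proof.* By convexity, $\ell(x'_t,y'_t)\le Z$. In $x'_{t+1}-y'_t-W_t$, the surviving copies contribute at most $\Delta$ in norm. The replacement contributes $(x^{t+1}_{t+1}-y^{t-k+1}_t-W_t)/k$. Apply item 3 of Assumption 1 and Lemma 1(a). ∎

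A copy may meet several large disturbances. It will assign each one a convex weight, and the next lemma shows that the weights rarely sum to more than one.

For a compact convex $B\ni0$ and $\eta>0$, define

$$\lambda_B(w):=\mathbf 1\{|w|>\eta\}\,\min\big\{1,\ \inf\{a>0:w\in aB\}\big\}. \tag{7}$$

Since $B$ is bounded, $\lambda_B(w)>0$ exactly when $|w|>\eta$.

**Lemma 5 (Overload).** Let (G) hold. Then $\log N\le Cb_N^p$. Moreover, suppose that $P(W\notin B)\le q$ with $q\in(0,1)$. Put $\delta:=P(|W|>\eta)$ and $A:=k(1+C_0\log(1/q))$. If $A\delta^{1-p}\le1/2$, then

$$P\Big(\sum_{t<k}\lambda_B(W_t)>1\Big)\le2qA^2\delta^{1-p}.$$

The proof is in Appendix B.

### C. Characterization of Risk-Averse Safe Sets

**Theorem 1 (Reduction to one dimension).** Let Assumptions 1 and 2 hold. There are $\theta\in(0,1)$ and $C$ such that, for all $N\ge1$, $\alpha\in(0,1]$, and $x\in S$,

$$\Big|\mathcal J^*_{\alpha,N}(x)-\mathrm{CVaR}_\alpha\big(V(x)\vee\Xi_N\big)\Big|\le\frac C{\alpha^2}\,b_N^{\theta}\Big(1+\frac{V(x)}{b_N}\Big). \tag{8}$$

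Under (G), every $\theta\in(0,1)$ is admissible.

*Proof.* Write $b=b_N$. For $z\ge0$, put
$$H(z):=\inf_\pi E(z\vee Y),\qquad z':=z\vee V(x),\qquad\Lambda:=b+z'.$$
Tracking the orbit of $\sigma$ achieves $Y\le V(x)+\Gamma_1W^*$, so $H(z)\le C\Lambda$. Using one fixed steady state gives $v_N(z')\le C\Lambda$. We will prove

$$|H(z)-v_N(z')|\le C\Lambda b^{\theta-1}. \tag{9}$$

For both quantities in (8), the infimum in (3) can be restricted to $0\le s\le C(b+V(x))/\alpha$. Hence (9) implies (8). By enlarging $C$, we may assume that $N$ is large.

*Step 1: Parameters.* Under (F), take $k:=\lceil N^{1/8}\rceil$ and $\eta:=b^{3/4}$. Under (G), take $k:=\lceil b\rceil$ and $\eta:=b^\theta$. Put $M:=k^2$ and $\delta:=P(|W|>\eta)$.

Under (F), $\delta=N^{-3/4+o(1)}$. Under (G), $\delta=O(b^{-j})$ for every $j$. The mean $\bar W$ of any number of disturbances satisfies $P(|\bar W|>\eta)\le E|W|^j/\eta^j$ for $j\ge1$.

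Call a quantity *small* if it is $O(b^{\theta-1})$. Under (F), we choose $\theta$ sufficiently close to one. Then $\eta/b$, $1/k$, $k^3\delta$, $k^3/N$, and $P(|\bar W|>\eta)$ are all small.

*Step 2: Lower bound.* Take a policy with $E(z\vee Y)\le C\Lambda$. Put $L:=\lfloor(N-k)/M\rfloor$, $y_t:=f(X_t,U_t)$, and
$$Z:=z'\vee\max_{t<ML}\big(\ell(X_t,y_t)\vee V(X_{t+1})\big).$$

Let $\chi(r):=(1+C/k)r+C(1+\eta)$ be the bound in Lemma 1(d), and fix $r\ge z$. On $\{Z>\chi(r)\}$ there is a first time $\tau\le ML$ with $c(X_\tau,U_\tau)\vee V(X_\tau)>\chi(r)$.

With conditional probability at least $1-k\delta$, all of $W_\tau,\dots,W_{\tau+k-1}$ have norm at most $\eta$. In that case Lemma 1(d) forces $Y>r$. Thus
$$P(Y>r)\ge(1-k\delta)P(Z>\chi(r)).$$
Integrating over $r\ge z$ gives

$$EZ\le E(z\vee Y)+C\eta+C\Lambda(1/k+k\delta). \tag{10}$$

In block $j$, the averages satisfy
$$\bar x_j-\bar y_j=(X_{jL}-X_{(j+1)L})/L+\bar W_j.$$
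Also $|X_t|\le\Gamma(1+Z)$ for $t\le ML$. By Markov's inequality, Lemma 3 applies with tolerance $\eta':=\eta+\Lambda/k$ and with the small probability $\varepsilon:=Ck/L+P(|\bar W|>\eta)$. Lemmas 3 and 2 now give

$$EZ\ge v_{ML}(z')-\Gamma_1\eta'-C\Lambda(\varepsilon+1/k)\ge v_N(z')-C\Lambda b^{\theta-1},$$

where we used $N-ML\le2k^2$. With (10), this proves one side of (9).

*Step 3: A policy.* Now put $L:=\lceil N/M\rceil$, and extend the disturbance sequence to time $ML$. By (6) and Lemma 2(b), there is an $M$-round strategy with steady states $e_j$ and round costs $R_j$ such that

$$Z:=z'\vee\max_jR_j\quad\text{satisfies}\quad EZ\le v_N(z')+C\Lambda b^{\theta-1}. \tag{11}$$

Put $q:=k/L$. Given $e_j$, let $\zeta_j$ be the least $\zeta\ge\bar c(e_j)$ with $P(V(e_j+W)>\zeta)\le q$. The set
$$B_j:=\{w\in S_\infty:V(e_j+w)\le\zeta_j\}$$
is compact and convex, contains zero, and satisfies $P(W\notin B_j)\le q$.

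Either $\zeta_j=\bar c(e_j)$, or $P(V(e_j+W)\ge\zeta_j)\ge q$. In both cases, $R_j<\zeta_j$ has conditional probability at most $e^{-k}$. Hence $E\zeta_j\le2EZ$, and $\tilde Z:=Z\vee\max_j\zeta_j$ satisfies

$$E\tilde Z\le(1+2k^2e^{-k})EZ. \tag{12}$$

For $t$ in block $j$, let $\lambda_t:=\lambda_{B_j}(W_t)$. If $\lambda_t>0$, put $P_t:=e_j+W_t/\lambda_t\in S$. Either $W_t/\lambda_t\in B_j$ or $\lambda_t=1$, so
$$V(P_t)\le\zeta_j\vee R_j\le\tilde Z.$$

We now define the copies. Those with $i\le0$ follow the orbit of $\sigma$ from $x$ and absorb no disturbance. A copy born at time $i\ge1$ in block $j$ starts at $e_j$. It *absorbs* $W_t$ if $t$ lies in block $j$, $\lambda_t>0$, and the sum of its absorbed weights would remain at most one. Its pairs are

$$x^i_t:=e_j+\sum_s\lambda_s\big(\sigma^{t-s-1}(P_s)-e_j\big),\qquad y^i_t:=e_j+\sum_s\lambda_s\big(\sigma^{t-s}(P_s)-e_j\big),$$

where the sums run over its absorbed times $s<t$.

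Each pair is a convex combination of pairs with cost at most $\tilde Z$, so $\ell(x^i_t,y^i_t)\le\tilde Z$. The difference $x^i_{t+1}-y^i_t$ equals $W_t$ if $W_t$ is absorbed and equals zero otherwise.

*Step 4: Upper bound.* Let $\mathcal B$ be the event that at least one of the following occurs:

- a disturbance of norm above $\eta$ arrives in the first $k$ steps of a block;
- the weights at $k$ consecutive times in one block sum to more than one.

Outside $\mathcal B$, every living copy absorbs every disturbance of norm above $\eta$. So Lemma 4 applies with cost bound $\tilde Z$, with $x'_0=x$, and with $\Delta:=\eta+W^*\mathbf 1_{\mathcal B}$.

An overload needs two nonzero weights. Under (F), therefore,
$$P(\mathcal B)\le k^3\delta+2Nk^2\delta^2=N^{-1/4+o(1)}.$$
Under (G), apply Lemma 5 conditionally on $e_j$. Since $Nq\le k^3$ and $A\le Cb^2$,
$$P(\mathcal B)\le k^3\delta+Ck^3b^4\delta^{1-p},$$
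which decays faster than every power of $b$.

In both cases $P(\mathcal B)^{1-1/\nu}$ is small. Hölder's inequality gives $E\Delta\le\eta+bP(\mathcal B)^{1-1/\nu}\le Cb^\theta$. Lemma 4, (11), and (12) then yield
$$E(z\vee Y)\le v_N(z')+C\Lambda b^{\theta-1}.$$
This completes (9). ∎

**Corollary 1 (Safe sets).** Let Assumptions 1 and 2 hold. Fix $\alpha$ and $r_0$, and put $j_N(z):=\mathrm{CVaR}_\alpha(z\vee\Xi_N)$. There is $C$, depending also on $\alpha$ and $r_0$, such that for $r\le r_0b_N$,

$$\{x:j_N(V(x))\le r-Cb_N^\theta\}\subseteq\mathcal S^r_{\alpha,N}\subseteq\{x:j_N(V(x))\le r+Cb_N^\theta\}.$$

Both bounding sets are sublevel sets of $V$.

*Proof.* We have $j_N(z)\ge z$ and $\mathcal J^*_{\alpha,N}(x)\ge|x|/\Gamma-1$. Hence $V=O(b_N)$ on the first two sets, and (8) gives the inclusions. The function $j_N$ is continuous and nondecreasing. ∎

**Corollary 2 (When classical EVT applies).** Suppose that $\mathcal E=\{e_0\}$. Alternatively, suppose that $S=-S$, $\ell$ is even, and $W$ is symmetric, and put $e_0:=0$. Then in Theorem 1 one may take
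$$\Xi_N=\bar c(e_0)\vee\max_{t<N}V(e_0+W_t).$$

*Proof.* The point $e_0$ attains every infimum in (4). In the second case, this holds because the objective is convex and even in $e$. ∎

**Remark 1 (Computation and deployment).** No grid on $S$ is needed. By Lemma 1(d), $V$ is approximated by a finite-horizon convex program. By (6), $v_N(z)-z$ is approximated by $M$ scalar stages, with relative error $O(M^{-1/2}+M/N)$ in every dimension. Each stage minimizes a convex expectation over steady states.

To obtain a policy with the error in (8), choose $z\ge0$ to minimize (3) for $V(x)\vee\Xi_N$ and use Step 3. The constant in (8) depends on the system, so the guarantee is intended for large $N$.

## V. Limit Laws for Homogeneous Systems

In this section Assumption 1 holds and the system is homogeneous. Then $V$ and $\bar c$ are positively homogeneous, and $|x|\le\Gamma V(x)$.

We use two standard facts [15, Props. 2.1 and 3.21]. First, normalized maxima of nonnegative i.i.d. variables converge together with their absolute moments. This holds for all orders in the Gumbel domain and for orders below $\kappa$ in the Fréchet domain. Second, under multivariate regular variation, the normalized sample converges as a point process to a Poisson process.

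### A. The Fréchet Domain

Suppose that $NP(W/u_N\in\cdot)$ converges to a measure $\mu$ on $\mathbb R^n\setminus\{0\}$, on all $\mu$-continuity sets bounded away from zero. Suppose also that $\mu(|w|>r)=r^{-\kappa}$ with $\kappa>1$.

Let $g_M(z)$ be the $M$-round value with round cost
$$\bar c(e)\vee\sup_{w\in\mathcal P}V(e+w),\qquad e\in\mathcal E,$$
where $\mathcal P$ is a fresh Poisson process with intensity $\mu/M$ in each round.

**Theorem 2 (Fréchet domain).** Under these hypotheses, $g_M(z)$ converges as $M\to\infty$ to $E(z\vee\Xi)$ for an integrable $\Xi\ge0$. For all $\alpha\in(0,1]$ and $x\in S$,

$$\mathcal J^*_{\alpha,N}(u_Nx)/u_N\longrightarrow\mathrm{CVaR}_\alpha(V(x)\vee\Xi).$$

*Proof.* Fix $M$ and put $L:=\lfloor N/M\rfloor$. The sets $\{0\}\cup\{W_t/u_N:t<L\}$ converge in law, in the Hausdorff metric, to $\{0\}\cup\mathcal P$. Their radii are bounded in $L^\nu$, so a coupling makes the expected Hausdorff distance tend to zero.

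Adding the point zero does not change a round cost, since $V\le\bar c$. Round costs are $\Gamma$-Lipschitz in the set, uniformly in $e$. By homogeneity and induction over the rounds,
$$\psi_M^{L,0}(u_Nz)/u_N\to g_M(z).$$

By (6), all limit points of $v_N(u_Nz)/u_N-z$ lie between $(1-2/\sqrt M)(g_M(z)-z)$ and $g_M(z)-z$. Since $M$ is arbitrary, $v_N(u_Nz)/u_N$ and $g_M(z)$ have a common limit $g(z)$.

This limit is convex, nondecreasing, and constant for $z\le0$. Using $e=0$ shows that $g(z)-z\to0$ as $z\to\infty$. Thus $g(z)=E(z\vee\Xi)$ for some $\Xi\ge0$.

The convergence is locally uniform, and after scaling the infimum in (3) is over a bounded interval. Since $b_N=O(u_N)$, Theorem 1 finishes the proof. ∎

### B. The Gumbel Domain

Let $W=\omega d$, where $d\in S_\infty\setminus\{0\}$ and $\omega\ge0$ is scalar. Suppose that
$$G_N:=\Big(\max_{t<N}\omega_t-u_N\Big)\Big/a_N$$
converges in law to a standard Gumbel variable. Define

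$$R_e(\omega):=\bar c(e)\vee V(e+\omega d),\qquad\gamma:=\min_{e\in\mathcal E}R_e(1)>0,$$

and let $e^*$ attain the minimum.

**Theorem 3 (Gumbel domain).** Suppose in addition that (G) holds.

(a) There is an integrable $\Xi$, whose law depends only on the system and $d$, such that for all $x\in S$ and $\alpha\in(0,1]$,

$$\mathcal J^*_{\alpha,N}(x)=\gamma u_N+\gamma a_N\,\mathrm{CVaR}_\alpha(\Xi)+o(a_N). \tag{13}$$

(b) Suppose that $\omega\mapsto V(e^*+\omega d)$ is differentiable at $\omega=1$. Then its derivative is $\gamma/\beta$ for some $\beta\in(0,1]$, and

$$P(\Xi\le y)=\big[{}_1F_1(1;\beta;-e^{-y})\big]^+=\Big[\sum_{m\ge0}\frac{(-e^{-y})^m}{(\beta)_m}\Big]^+, \tag{14}$$

where $(\beta)_m:=\beta(\beta+1)\cdots(\beta+m-1)$.

*Proof of (a).* The function $R_e(\omega)$ is jointly convex and positively homogeneous, so $R_e(\omega)\ge\gamma\omega$. It is $\Gamma|d|$-Lipschitz in $\omega$. It is nondecreasing in $\omega\ge0$, because it is convex and minimal at zero. Put

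$$\tilde v_N(y):=\frac{v_N(\gamma u_N+\gamma a_Ny)-\gamma u_N}{\gamma a_N},\qquad\tilde R_{e,\varepsilon}(G):=\frac{R_e((1+\varepsilon G)^+)-\gamma}{\gamma\varepsilon}.$$

In the Gumbel domain, $\varepsilon_N:=a_N/u_N\to0$. The normalized cost of a round at the steady state $u_Ne$ is $\tilde R_{e,\varepsilon_N}(G)$, where $G$ is the normalized block maximum.

For fixed $M$ and $L=\lfloor N/M\rfloor$, a coupling makes this block maximum converge in $L^1$ to a Gumbel variable minus $\log M$. Let $g_{M,\varepsilon}$ be the $M$-round value with these limiting inputs and costs $\tilde R_{e,\varepsilon}$. The costs are uniformly Lipschitz, so the normalized $\psi_M^{L,0}$ differs from $g_{M,\varepsilon_N}$ by $o(1)$.

For $\lambda\in(0,1)$, convexity and monotonicity give
$$\tilde R_{\lambda e+(1-\lambda)e^*,\,\lambda\varepsilon}\le\tilde R_{e,\varepsilon}.$$
Thus $g_{M,\varepsilon}(y)\ge y$ decreases to a finite limit as $\varepsilon\downarrow0$. As in Theorem 2, inequality (6) shows that $\tilde v_N$ converges pointwise to a function $g$. This function does not depend on the law of $\omega$, and the argument so far has not used (G).

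Every strategy has normalized cost at least $G_N$. Also, the steady state $(u_N+a_Ny)e^*$ is available for $y\ge0$. These two facts give

$$0\le\tilde v_N(y)-\tilde v_N(y')\le E(y-G_N)^+\quad(y'<y),\qquad0\le\tilde v_N(y)-y\le C\,E(G_N-y)^+\quad(y\ge0).$$

Since $\tilde v_N$ is 1-Lipschitz and $G_N$ is uniformly integrable, the convergence is uniform on $\mathbb R$. Moreover, $g(y)=E(y\vee\Xi)$ for an integrable $\Xi$. The normalized value of $V(x)$ tends to $-\infty$. Hence (3) gives expansion (13) for $\mathrm{CVaR}_\alpha(V(x)\vee\Xi_N)$.

It remains to show that the error in (8) is $o(a_N)$. Put $s:=2+\log C_0$. Apply (2) with $B=[0,u_N+sa_N]d$ and $a=u_N/(u_N+sa_N)$. Because $NP(\omega>u_N+a_Ny)\to e^{-y}$, for large $N$ we get

$$1+\frac{sa_N}{u_N}\ge a^{-p}\ge\frac{\log N+s+o(1)}{\log N+\log C_0+o(1)}\ge1+\frac1{\log N}.$$

Since $b_N=O(u_N)$, Lemma 5 gives $a_N\ge b_N^{1-p}/C$. Take $\theta<1-p$ in Theorem 1.

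*Proof of (b).* We first linearize the costs. If $\bar c(e)\le\gamma$ and $V(e+d)<\gamma$, then shrinking $e$ slightly would give $R_e(1)<\gamma$. Hence $e^*$ minimizes $V(e+d)$ over $\{\bar c\le\gamma\}$, with value $\gamma$.

Extend $V$ to a finite sublinear function on $\mathbb R^n$ by $\inf_{x'\in S}(V(x')+\Gamma|\cdot-x'|)$. The optimality condition for convex minimization [16, Th. 27.4] gives a subgradient $\xi$ with

$$V\ge\langle\xi,\cdot\rangle,\qquad\langle\xi,e^*+d\rangle=\gamma,\qquad\langle\xi,e-e^*\rangle\ge0\ \text{ whenever }\bar c(e)\le\gamma.$$

Taking $e=0$ shows that $\langle\xi,d\rangle\ge\gamma$. The assumed derivative must equal $\langle\xi,d\rangle$, so it is $\gamma/\beta$ with $\beta\in(0,1]$. By homogeneity, $\langle\xi,e\rangle\ge(1-1/\beta)\bar c(e)$ on $\mathcal E$. Therefore

$$R_e(\omega)\ge h_{\bar c(e)}(\gamma\omega),\qquad\text{where }h_\zeta(a):=\zeta+(a-\zeta)^+/\beta. \tag{15}$$

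Since $g$ does not depend on the input law, we compute it for standard exponential $\omega$. Then $u_N=\log N$ and $a_N=1$. Put $G:=\omega-\log N$ and
$$(T\varphi)(y):=\inf_{\zeta\ge y}E\,\varphi(h_\zeta(G)).$$
For $\zeta<y$ we have $y\vee h_\zeta\ge h_y$. Hence (15) gives $\tilde v_N\ge T^N\mathrm{id}$.

Conversely, fix $y$ and let $N>e^{-y}$. For $\zeta\ge y$, the steady state $(\log N+\zeta)e^*$ has normalized cost at most

$$h_\zeta(G)+(G-y)^+\,\epsilon\Big(\frac{(G-y)^+}{\log N+y}\Big),\qquad\epsilon(t):=\frac{V(e^*+(1+t)d)-\gamma}{\gamma t}-\frac1\beta.$$

The function $\epsilon$ is bounded and nondecreasing, and it tends to $\epsilon(0):=0$ as $t\downarrow0$. The largest excess over the $N$ steps occurs at $G=G_N$, and its expectation tends to zero. Thus $g(y)=\lim_N(T^N\mathrm{id})(y)$.

To evaluate this limit, define

$$\Phi(r):=\sum_{m\ge1}\frac{(-1)^{m-1}r^m}{m\,(\beta)_m},\qquad\varphi_\tau(y):=y+\Phi(\tau e^{-y}).$$

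With $r=\tau e^{-y}$, differentiation and Kummer's transformation give

$$\partial_y\varphi_\tau(y)={}_1F_1(1;\beta;-r)=e^{-r}\Big(1-(1-\beta)\sum_{m\ge1}\frac{r^m}{(m+\beta-1)\,m!}\Big).$$

For $\beta<1$, this expression changes sign exactly once, at some $r_\beta>0$. For $\beta=1$, put $r_\beta:=\infty$. Fix a real $y_1\ge-\log r_\beta$. Then $\varphi_\tau$ is nondecreasing on $[y_1,\infty)$ for all $\tau\in[0,1]$.

Let $\zeta\ge y_1$ and $N>e^{-y_1}$. The event $G>\zeta$ has probability $e^{-\zeta}/N$. On this event, the overshoot $O:=h_\zeta(G)-\zeta$ is exponential with rate $\beta$, so $Ee^{-mO}=\beta/(\beta+m)$. Comparing power series gives
$$E\big[O+\Phi(re^{-O})-\Phi(r)\big]=\Phi'(r).$$
Consequently,

$$E\,\varphi_\tau(h_\zeta(G))=\varphi_\tau(\zeta)+\tfrac1N\partial_\tau\varphi_\tau(\zeta)=\varphi_{\tau+1/N}(\zeta)+O(N^{-2}),$$

uniformly for $\zeta\ge y_1$ and $0\le\tau\le1-1/N$. By monotonicity, $T\varphi_\tau=\varphi_{\tau+1/N}+O(N^{-2})$ on $[y_1,\infty)$.

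The operator $T$ is nonexpansive in the supremum norm on this interval, and $\varphi_0=\mathrm{id}$. Hence $g=\varphi_1$ there, which proves (14) for $y\ge-\log r_\beta$. If $\beta<1$, the distribution function vanishes at $-\log r_\beta$ and therefore also below it. ∎

For $\beta=1$, formula (14) is the Gumbel law. For $\beta<1$, the law has a finite lower endpoint, and its upper tail is asymptotic to $e^{-y}/\beta$. No generalized extreme value law has both properties.

### C. Light Tails

Suppose now that, as $y\to\infty$, $W/y$ satisfies a large deviation principle with speed $y^p$, where $p>0$, and with a rate function $I$ that has compact sublevel sets [17]. Gaussian laws are the case $p=2$. Necessarily $I(0)=0$, and $I=\infty$ outside $S_\infty$.

Consider a game in which an adversary spends a budget $a$ on disturbances. Let $Q_0:=0$ and

$$\hat Q_j(x,a):=\min_y\big(\ell(x,y)\vee Q_j(y,a)\big),\qquad Q_{j+1}(y,a):=\sup_{I(w)\le a}\hat Q_j\big(y+w,a-I(w)\big).$$

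By induction and Assumption 1, both functions are convex and $\Gamma$-Lipschitz in the state, and nondecreasing in $a$ and $j$. Put
$$\gamma_k:=\min_{e\in\mathcal E}\big(\bar c(e)\vee Q_k(e,1)\big).$$
Tracking the origin shows that $Q_k(0,1)\le C$. Thus $\gamma_k$ increases to a finite limit $\gamma_\infty$.

**Theorem 4 (Game limit).** Under these hypotheses, for all $x\in S$ and $\alpha\in(0,1]$,

$$\mathcal J^*_{\alpha,N}(x)/(\log N)^{1/p}\longrightarrow\gamma_\infty,\qquad\gamma_k\le\gamma_\infty\le\gamma_k+C/k.$$

*Proof. Upper bound.* Fix $k$ and $\varepsilon\in(0,1)$, and put $b:=((1+\varepsilon)\log N)^{1/p}$. The large deviation upper bound gives $(E(W^*)^2)^{1/2}\le Cb$.

Let $\tilde w_t$ minimize $I$ over the closed $\varepsilon$-ball around $W_t/b$. If $\sum I(\tilde w_t)>1$ over a window of $k$ steps, then the scaled window is at distance at least $\varepsilon$ from $\{\sum I\le1\}$. By the large deviation principle for products, this has probability at most $N^{-1-\varepsilon+o(1)}$. So the event $\mathcal B$ that it happens in some window has probability $o(1)$.

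In Lemma 4, let the copies with $i\le0$ stay at the origin. Every other copy plays the $k$-step game optimally from a steady state attaining $\gamma_k$, with all states multiplied by $b$. It treats $\tilde w_t$ as the adversary's move if the remaining budget allows this, and uses the move zero otherwise. We may then take

$$Z=\gamma_kb,\qquad\Delta=\varepsilon b+\max_{t<k}|W_t|+W^*\mathbf 1_{\mathcal B}.$$

Use $s=\gamma_kb$ in (3). Letting $N\to\infty$ and then $\varepsilon\to0$ bounds the upper limit by $\gamma_k+C/(\alpha k)$.

*Lower bound.* Fix $k$ with $\gamma_k>0$, and let $0<\delta<\min\{1,\gamma_k\}$. Put $\varepsilon:=\delta/(4k(1+\Gamma))$ and $b:=((1-\varepsilon)\log N)^{1/p}$. Cover $\{I\le1\}$ by finitely many open balls of radius $\varepsilon/2$. For large $N$, the large deviation lower bound then gives

$$P(|W/b-w|<\varepsilon)\ge\exp\big(-b^p(I(w)+\varepsilon/k)\big)\quad\text{whenever }I(w)\le1. \tag{16}$$

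Take any policy and put $y_t:=f(X_t,U_t)$. Call a time $t<N-k$ *exposed* if $Q_k(y_t/b,1)\ge\gamma_k-\delta/2$.

Starting at an exposed time, let the adversary select $\varepsilon$-optimal moves against the actual scaled states. These moves can be chosen piecewise constant in the state. By (16), the next $k$ scaled disturbances all fall within $\varepsilon$ of the selected moves with conditional probability at least $N^{\varepsilon^2-1}$.

On this event, each step loses at most $(1+\Gamma)\varepsilon$ of game value. One of the next $k$ costs is therefore at least $(\gamma_k-3\delta/4)b$.

Now suppose that $Y\le(\gamma_k-\delta)b$ and that the mean of the first $N-k$ disturbances has norm at most $\sqrt b$. The second condition has probability $1-o(1)$. The averages over $t<N-k$ satisfy $\ell(\bar x,\bar y)\le Y$ and $|\bar x-\bar y|=o(b)$.

Lemma 1(b) gives a steady state $e$ with $\bar c(e)<\gamma_k$ and $|e-\bar y/b|=o(1)$. By the definition of $\gamma_k$, we have $Q_k(e,1)\ge\gamma_k$. By convexity, the average of $Q_k(y_t/b,1)$ is at least $\gamma_k-\delta/4$. Each term is at most $C$, so at least $\delta N/C$ times are exposed.

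Choose exposed times greedily, at least $k$ steps apart. These are stopping times, and there are at least $\delta N/(Ck)$ of them. None is followed within $k$ steps by a cost of $(\gamma_k-3\delta/4)b$ or more. Hence, uniformly over policies,

$$P\big(Y\le(\gamma_k-\delta)b\big)\le o(1)+\exp\big(-\delta N^{\varepsilon^2}/(Ck)\big)\to0.$$

Since $\mathrm{CVaR}_\alpha(Y)\ge EY$, letting $\delta\to0$ bounds the lower limit by $\gamma_k$. Let $k\to\infty$ in both bounds. The case $\alpha=1$ gives $\gamma_\infty\le\gamma_k+C/k$. ∎

## VI. Examples

### A. A Reservoir

Let $X_{t+1}=X_t-U_t+\omega_t$ on $\mathbb R$, with
$$c(x,u)=\max\{x,\,-x/\vartheta,\,|u|\},\qquad\vartheta>0.$$
The state is the deviation from a nominal level, and the operating band is $[-\vartheta,1]$. Let the inflow be lognormal, or Weibull with shape below one.

Every level is a steady state, and $V(x)=\bar c(x)=\max\{x,-x/\vartheta\}$. Hence

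$$e^*=-\frac\vartheta{1+\vartheta},\qquad\gamma=\beta=\frac1{1+\vartheta}.$$

Thus a single reservoir realizes every law (14) with $\beta<1$. An optimal strategy in the limiting recursion draws the level down in advance and lowers it again after each record.

For the symmetric band $\vartheta=1$, evaluating the series gives the following coefficients in (13).

| $\alpha$ | $1$ | $0.5$ | $0.05$ |
|---|---|---|---|
| $\mathrm{CVaR}_\alpha(\Xi)$, $\beta=1/2$ | 1.47 | 2.29 | 4.68 |
| Gumbel law | 0.58 | 1.55 | 3.98 |

The second row is what one would obtain by multiplying the largest inflow by the optimal single-storm gain $\gamma$. That calculation underestimates the optimal risk at the scale $a_N$.

### B. Sharpness of the Tail Condition

Take the uncontrolled system $f(x)=(0,x_1)$ on $\mathbb R^2$, with $c(x)=|x_1|+|x_2|$ and $d=(1,0)$. Assumption 1 holds with the norm $|x_1|+|x_2|/2$. Here $\Xi_N=\max_{t<N}\omega_t$, whereas $Y$ is a maximum of sums of two consecutive inputs.

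Let $P(\omega>y)=e^{-y^p}$, and consider disjoint pairs of inputs.

- If $p=1$, then $P(\omega_0+\omega_1>y)=(1+y)e^{-y}$. Hence $EY-\log N\to\infty$, and (13) fails.
- If $p>1$, then $P(\omega_0+\omega_1>y)\ge e^{-2(y/2)^p}$. Hence $\liminf EY/E\Xi_N\ge2^{1-1/p}>1$, and (8) fails at first order.

Among Weibull inputs, Theorem 3 therefore holds for all our homogeneous systems exactly when the shape is below one.

## VII. Conclusions

Under Assumptions 1 and 2, long-horizon risk-averse safety analysis separates into two parts. Deterministic viability kernels give the shapes of the safe sets, and a scalar recursion gives their levels. The running maximum does not disappear in the limit, and it can produce laws outside the classical extreme value types.

For light tails we have determined only the first-order term. The next term, nonconvex dynamics such as the square-root valve law in [1], and temporally dependent disturbances are not treated here.

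## Appendix

### A. Proof of Lemma 1

All selections of controls and minimizers can be made Borel. Indeed, consider a Borel function on a Borel set with $\sigma$-compact sections, lower semicontinuous in the decision variable. It has a Borel minimizer wherever its minimum is attained [18].

(a) Choose $u'_t$ attaining $\ell(x'_t,y'_t)$, and choose $U_t$ by item 2 of Assumption 1. Then
$$|X_{t+1}-x'_{t+1}|\le\rho|X_t-x'_t|+|x'_{t+1}-y'_t-W_t|.$$
Iterate, and use the cost bound in item 2.

(b) We follow Nadler's iteration [19]. Put $x_0:=x$ and $x_1:=y$. Item 2 gives successive points with
$$|x_{i+2}-x_{i+1}|\le\rho|x_{i+1}-x_i|,\qquad\ell(x_{i+1},x_{i+2})\le\ell(x_i,x_{i+1})+\Gamma|x_{i+1}-x_i|.$$
They converge to a point $e$. The geometric series and lower semicontinuity give both bounds. In particular, $\mathcal E\ne\emptyset$.

(c) Convexity follows from that of $\ell$, and constant trajectories give $V\le\bar c$. Part (a), with zero disturbances, gives $V(x)\le V(x')+\Gamma|x-x'|$. Thus $V$ is finite and Lipschitz. Item 3 gives the growth bound. Finally, $V(x)=\inf_y(\ell(x,y)\vee V(y))$, and compactness of sublevel sets shows that this infimum is attained.

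(d) Fix $e_0\in\mathcal E$. For $t<k$, put
$$(x'_t,y'_t):=(1-t/k)(x_t,y_t)+(t/k)(e_0,e_0),$$
and use $(e_0,e_0)$ afterwards. These pairs cost at most $r\vee\bar c(e_0)$. They satisfy $|x'_{t+1}-y'_t|\le\eta+C(1+r)/k$. Apply (a) with zero disturbances. ∎

### B. Proof of Lemma 5

Fix $y_0>0$ with $P(|W|>y_0)>0$. Apply (2) to the ball of radius $y>y_0$, with $a=y_0/y$. This gives $P(|W|>y)\ge e^{-Cy^p}$. Taking $Cy^p=\log N$ proves the first claim. It also follows that $\delta>0$.

Put $r:=\log(1/\delta)$, $R:=\log(1/q)$, and $\phi(a):=r\vee Ra^p$. Write $\lambda:=\lambda_B(W)$. By (2), $P(\lambda>a)\le C_0e^{-Ra^p}$ for $0<a<1$. Therefore

$$E\big[e^{\phi(\lambda)};\lambda>0\big]\le e^r\delta+\int_r^{r\vee R}C_0\,dy\le1+C_0R. \tag{17}$$

For $0<a\le a'$, concavity gives $(a+a')^p\le(a')^p+pa^p$. Hence
$$\phi(a+a')\le\phi(a')+p\,\phi(a)\le\phi(a)+\phi(a')-(1-p)r.$$

Suppose that exactly $j$ weights are nonzero and that their sum exceeds one. Then $j\ge2$. By induction, their $\phi$-values sum to at least $R+(j-1)(1-p)r$. Independence, (17), and Markov's inequality bound the overload probability by

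$$q\sum_{j\ge2}A^j\delta^{(1-p)(j-1)}\le2qA^2\delta^{1-p}.\qquad∎$$

### C. Distributions Satisfying (G)

Let $W=\omega\Theta$, where $\Theta$ has all moments, is not almost surely zero, and is independent of $\omega>0$. Suppose that $\omega$ is lognormal, or that $\omega^{p'}$ is gamma distributed for some $p'\in(0,1)$. In the lognormal case put $p':=0$.

Let $H(y):=-\log P(\omega>y)$. Then $yH'(y)$ is bounded on bounded intervals, and $yH'(y)/H(y)\to p'$. For $p\in(p',1)$, there is thus $H_0\ge0$ such that $(H(y)+H_0)/y^p$ is nonincreasing. It follows that
$$P(\omega>ay)\le e^{H_0}P(\omega>y)^{a^p}.$$

Given $\Theta$, the event $\{W\notin aB\}$ equals $\{\omega>ay\}$ for some $y\in[0,\infty]$ that does not depend on $a$. Averaging over $\Theta$ and applying Jensen's inequality proves (2).

A nondegenerate lognormal vector has this product form, since a small common Gaussian term can be split from its logarithm. Independent Weibull coordinates with a common shape also have it, since the sum of i.i.d. exponential variables is independent of their proportions. Linear maps preserve the form.

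## References

[1] M. P. Chapman, M. Fauß, and K. M. Smith, "On optimizing the Conditional Value-at-Risk of a maximum cost for risk-averse safety analysis," arXiv:2106.00776.

[2] C. Wei, M. Fauß, and M. P. Chapman, "CVaR-based safety analysis in the infinite time horizon setting," arXiv:2108.06776.

[3] M. P. Chapman, R. Bonalli, K. M. Smith, I. Yang, M. Pavone, and C. J. Tomlin, "Risk-sensitive safety analysis using Conditional Value-at-Risk," *IEEE Trans. Autom. Control*, 2022.

[4] E. Arsenault, Y. Wang, and M. P. Chapman, "Toward scalable risk analysis for stochastic systems using extreme value theory," arXiv:2203.12689.

[5] X. Ye and W. Tang, "Stochastic MPC under heavy-tailed disturbances: An extreme value theory approach," arXiv:2609.21170.

[6] H. Rootzén, "Extreme value theory for moving average processes," *Ann. Probab.*, vol. 14, pp. 612–652, 1986.

[7] R. Davis and S. Resnick, "Limit theory for moving averages of random variables with regularly varying tail probabilities," *Ann. Probab.*, vol. 13, 1985.

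[8] R. Davis and S. Resnick, "Extremes of moving averages of random variables from the domain of attraction of the double exponential distribution," *Stochastic Process. Appl.*, vol. 30, 1988.

[9] P. Dupuis and W. M. McEneaney, "Risk-sensitive and robust escape criteria," *SIAM J. Control Optim.*, vol. 35, 1997.

[10] P. H. Dybvig, "Dusenberry's ratcheting of consumption: Optimal dynamic consumption and investment given intolerance for any decline in standard of living," *Rev. Econ. Stud.*, vol. 62, 1995.

[11] D. Q. Mayne, M. M. Seron, and S. V. Raković, "Robust model predictive control of constrained linear systems with bounded disturbances," *Automatica*, vol. 41, 2005.

[12] D. Angeli, R. Amrit, and J. B. Rawlings, "On average performance and stability of economic model predictive control," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[13] P.-O. Gutman and M. Cwikel, "Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states," *IEEE Trans. Autom. Control*, vol. 31, 1986.

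[14] R. T. Rockafellar and S. Uryasev, "Conditional Value-at-Risk for general loss distributions," *J. Bank. Financ.*, vol. 26, 2002.

[15] S. I. Resnick, *Extreme Values, Regular Variation, and Point Processes*. Springer, 1987.

[16] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[17] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[18] L. D. Brown and R. Purves, "Measurable selections of extrema," *Ann. Statist.*, vol. 1, 1973.

[19] S. B. Nadler, Jr., "Multi-valued contraction mappings," *Pacific J. Math.*, vol. 30, 1969.
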